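\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\DFC}{\texttt{Cached-DFL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{\tau_{\max}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Federated Learning with Model Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Cached Decentralized Federated Learning (\DFC), mobile agents train locally and average the possibly stale models held in their caches. Wang, Xiong, Cao, Li and Liu gave a convergence bound for this method that is linear in the staleness tolerance. In this paper, we derive their rate from one use of smoothness and a one-line induction, with no imported lemma and with an error term smaller by a factor of the number of local updates. The original theorem places a condition on the regularization weight that no nontrivial run satisfies. We therefore work with weaker conditions that can be met, and recover both inequalities of the original theorem as a special case. Two small examples show which parts of the statement fail if the condition is simply deleted.
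\end{abstract}

\section{Introduction}

\subsection{Federated Learning with Cached Models}
Decentralized federated learning (DFL) replaces the central server by exchanges between neighboring agents. Moving agents may meet only rarely. In \DFC, introduced by Wang et al.~\cite{wang}, an agent compensates by keeping the models it receives, relaying them to others, and averaging its whole cache in every epoch. A model is discarded when its age reaches $\tm$.

The main theorem of~\cite{wang} concerns a smooth convex loss $F$, with squared stochastic gradient norms at most $V$. There are $T$ epochs, each with $K$ local updates of step size $\eta$ and regularization weight $\rho>0$. For a small constant $\epsilon>0$, the theorem assumes that the local iterates obey
\begin{equation}\label{eq:R}
(1+2\rho+\epsilon)V\le\Big(\rho^2-\frac{\rho}{2}\Big)\|x_j(t,k)-x_j(t)\|^2,\qquad 0\le k<K. \tag{R}
\end{equation}
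It concludes that
\begin{align}
\min_{0\le t<T}\E\|\nabla F(x(t))\|^2
&\le\frac{\tm}{\epsilon\eta C_1KT}\,\E\big[F(x(0))-F(x_{M(T)}(T))\big]+\mathcal O\Big(\frac{\eta\rho K^2}{\epsilon C_1}\Big)\label{eq:first}\\
&\le\mathcal O\Big(\frac{\tm}{\epsilon\eta C_1KT}\Big)+\mathcal O\Big(\frac{\eta\rho K^2}{\epsilon C_1}\Big).\label{eq:second}
\end{align}
Here $x(t)$ is the average model, $M(T)$ is the agent with the largest final loss, and $C_1$ is a gradient ratio recalled in Definition~\ref{def:ratio}.

The proof in~\cite{wang} imports its local descent estimate from Xie et al.~\cite{xie}. It then compares gradient norms across local steps, locates the worst model in a sliding time window, builds a sequence of epochs backward from $T$, and telescopes along that sequence.

\subsection{Convergence Through a Forward Induction}
Our argument starts from the quantity to be bounded. If the \emph{smallest} expected squared gradient is large, then \emph{every} local run lowers the expected loss by at least one fixed amount $\delta>0$. Averaging preserves an upper bound on a convex loss, and no cached model is $\tm$ epochs old. Hence every agent has gained at least $\delta t/\tm$ by epoch $t$. The bound follows by taking $t=T$.

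The hypotheses need some care. At $k=0$ the right side of~\eqref{eq:R} vanishes, so the printed theorem is vacuous for $V>0$. A proof resting on that observation would say nothing about the algorithm, so we prove statements whose hypotheses are weaker and can be met. Our contributions are as follows.
\begin{enumerate}
\item We prove a convergence bound for every step size and every regularization weight, without~\eqref{eq:R} (Theorem~\ref{thm:main}). It gives the rate~\eqref{eq:second}, with $K$ in place of $K^2$, under a satisfiable consequence of~\eqref{eq:R}.
\item We prove the original theorem, including~\eqref{eq:first} with its random worst agent, for arbitrary caching rules (Theorem~\ref{thm:orig}).
\item We show that~\eqref{eq:first} and~\eqref{eq:second} are both false if~\eqref{eq:R} is deleted and nothing else is changed (Section~\ref{sec:disc}).
\end{enumerate}

\begin{table}[ht]
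\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Description}\\\hline
$x_i(t)$, $\tilde x_i(t)$&Model of agent $i$ before and after its local updates in epoch $t$\\\hline
$x(t)$&Average of $x_1(t),\dots,x_N(t)$\\\hline
$G$&$\min_{0\le t<T}\E\|\nabla F(x(t))\|^2$\\\hline
$\Delta$&$F(x(0))-\max_i\E F(x_i(T))$\\\hline
$D$&$F(x(0))-\E\max_iF(x_i(T))$, the expectation on the right of~\eqref{eq:first}\\\hline
$a^+$&$\max\{a,0\}$\\\hline
\end{tabular}
\end{table}

\section{Background}

\subsection{Global Training Objective}
Agent $i\in[N]$ draws its samples from a distribution $\mathcal D^i$. The local and global losses on $\mathbb R^d$ are
\[
F_i(x)=\E_{z\sim\mathcal D^i}f(x;z),\qquad F(x)=\frac1N\sum_{i\in[N]}F_i(x).
\]
As in~\cite{wang}, $F$ has a minimum value $F^*$. Thus $D$ and $\Delta^+$ (Table~\ref{tab:notation}) are at most $F(x(0))-F^*$.

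\subsection{Local Updates and Cached Aggregation}
All agents start at $x(0)$. In epoch $t$, agent $j$ sets $x_j(t,0)=x_j(t)$. For $k=0,\dots,K-1$ it draws a fresh sample $z\sim\mathcal D^j$ and computes
\begin{equation}\label{eq:local}
\begin{split}
h_j(t,k)&=\nabla f(x_j(t,k);z)+\rho\big(x_j(t,k)-x_j(t)\big),\\
x_j(t,k+1)&=x_j(t,k)-\eta\,h_j(t,k).
\end{split}
\end{equation}
The result is $\tilde x_j(t)=x_j(t,K)$. Each agent then takes a convex combination of the models in its cache:
\begin{equation}\label{eq:agg}
x_i(t+1)=\sum_{j\in[N]}\ \sum_{\substack{0\le s\le t\\ t-s<\tm}}\alpha_{ij}(t,s)\,\tilde x_j(s),
\qquad \alpha_{ij}(t,s)\ge0,\quad\sum_{j,s}\alpha_{ij}(t,s)=1.
\end{equation}
Mobility and the cache update rule enter only through the weights $\alpha$, which we call the \emph{schedule}.

\begin{remark}
The LRU and group-based rules of~\cite{wang} never inspect model values. Once the movements of the agents are given, their schedules are therefore fixed, that is, not random.
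\end{remark}

\begin{remark}
The proof in~\cite{wang} identifies the worst initial loss with $F(x(0))$, which is why we take a common starting point. For unequal starting points, read $F(x(0))$ as $\max_iF(x_i(0))$ throughout. Our proofs are unchanged.
\end{remark}

\section{Convergence Analysis}
The first three definitions record assumptions of~\cite{wang}. The fourth only names a quantity. We fix $0<\epsilon\le1$.

\begin{definition}[Smoothness]\label{def:smooth}
$F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz. Then $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
\end{definition}

\begin{definition}[Bounded Gradients]\label{def:bounded}
The gradients are $V$-bounded if $\|\nabla f(x;z)\|^2\le V$ for all $x,z$, and $\|h_j(t,k)\|^2\le V$ at every step of the run. In particular, $\|\nabla F_j\|^2\le V$ and $\|\nabla F\|^2\le V$.
\end{definition}

In~\cite{wang} the regularized gradient is assumed bounded at all points, which is impossible for $\rho>0$. Along the run the bound is mild. If $\|\nabla f\|\le\sqrt V/2$ and $\eta\rho\le1$, then induction in~\eqref{eq:local} gives $\rho\|x_j(t,k)-x_j(t)\|\le\sqrt V/2$, and Definition~\ref{def:bounded} holds.

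\begin{definition}[Gradient Ratio]\label{def:ratio}
The run has gradient ratio $C_1>0$ if $\E\|\nabla F(x_j(t))\|^2\ge C_1\E\|\nabla F(x(t))\|^2$ for all $j$ and all $t<T$.
\end{definition}

This is the assumption by which the appendix of~\cite{wang} introduces $C_1$.

\begin{definition}[Misalignment]
The misalignment of the local losses is
\[
\beta=\sup_{j,\,x}\Big(\epsilon\|\nabla F(x)\|^2-\langle\nabla F(x),\nabla F_j(x)\rangle\Big)^+ .
\]
\end{definition}

We always have $\beta\le2V$. If $\|\nabla F_j-\nabla F\|\le\varsigma$ and $\epsilon<1$, then $\beta\le\varsigma^2/(4(1-\epsilon))$. If $\|\nabla F_j-\nabla F\|\le(1-\epsilon)\|\nabla F\|$, as with identically distributed data, then $\beta=0$.

\begin{theorem}\label{thm:main}
Let $F$ be convex and $L$-smooth, and let the run have $V$-bounded gradients and gradient ratio $C_1$. For every fixed schedule, every $\eta>0$ and every $\rho\ge0$,
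\begin{equation}\label{eq:main}
G\le\frac{\tm\,\Delta^+}{\epsilon\eta C_1KT}+\frac{\beta+(2L+\rho)\eta KV}{\epsilon C_1}.
\end{equation}
In particular, if $\rho\ge\frac12$ and $\beta\le2\eta\rho KV$, then
\begin{equation}\label{eq:rate}
G\le\frac{\tm\,(F(x(0))-F^*)}{\epsilon\eta C_1KT}+(4L+3)V\,\frac{\eta\rho K}{\epsilon C_1}.
\end{equation}
For $V>0$ and $\rho>0$, both of these conditions follow from~\eqref{eq:R}.
\end{theorem}

\begin{theorem}[The Bound of Wang et al.]\label{thm:orig}
Keep the assumptions on $F$, $V$ and $C_1$, and allow any schedule, even one that depends on the samples. Let $\rho>0$ and assume~\eqref{eq:R}, or merely $\eta\rho K\ge1$. Then
\begin{equation}\label{eq:orig}
G\le\frac{\tm\,D^+}{\epsilon\eta C_1KT}+V\,\frac{\eta\rho K}{\epsilon C_1}
\le\frac{\tm\,D}{\epsilon\eta C_1KT}+cV\,\frac{\eta\rho K}{\epsilon C_1},
\end{equation}
where $c=1$ if $D\ge0$ and $c=1+\tm$ otherwise. Under~\eqref{eq:R} itself $c=1$, so~\eqref{eq:first} and~\eqref{eq:second} hold.
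\end{theorem}

\subsection{Proof}
Steps 1 and 2 prove~\eqref{eq:main}. Step 3 deals with~\eqref{eq:R} and Theorem~\ref{thm:orig}.

\medskip
\noindent{\bf Step 1: One local run.} Fix $j$ and $t<T$. Write $x=x_j(t)$, $y_k=x_j(t,k)$, $h_k=h_j(t,k)$ and $p=\nabla F(x)$. Each update has length at most $\eta\sqrt V$, so
\begin{equation}\label{eq:drift}
\|y_k-x\|\le\eta k\sqrt V .
\end{equation}
We apply smoothness once, to the whole displacement $y_K-x=-\eta\sum_{k<K}h_k$:
\begin{equation}\label{eq:smooth}
F(y_K)\le F(x)-\eta\sum_{k<K}\langle p,h_k\rangle+\frac L2\eta^2K^2V .
\end{equation}
Given the earlier samples, $x$ and $y_k$ are known and $h_k$ has mean $q_k+\rho(y_k-x)$, where $q_k=\nabla F_j(y_k)$. With $p_k=\nabla F(y_k)$,
\begin{align*}
\langle p,\,q_k+\rho(y_k-x)\rangle-\epsilon\|p\|^2
&=\big(\langle p_k,q_k\rangle-\epsilon\|p_k\|^2\big)+\langle p-p_k,\,q_k-\epsilon(p+p_k)\rangle+\rho\langle p,\,y_k-x\rangle\\
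&\ge-\beta-3L\eta kV-\rho\eta kV .
\end{align*}
The inequality uses the definition of $\beta$, the bound~\eqref{eq:drift}, the estimate $\|p-p_k\|\le L\|y_k-x\|$, and the fact that $p$, $p_k$ and $q_k$ have norm at most $\sqrt V$. Taking expectations in~\eqref{eq:smooth} and using $\sum_{k<K}k\le K^2/2$ and $\E\|p\|^2\ge C_1G$, we obtain
\begin{equation}\label{eq:gain}
\E F(\tilde x_j(t))\le\E F(x_j(t))-\delta,\qquad
\delta:=\eta K\big(\epsilon C_1G-\beta-(2L+\rho)\eta KV\big).
\end{equation}
The number $\delta$ is the same for all agents and all epochs.

\medskip
\noindent{\bf Step 2: Staleness.} Inequality~\eqref{eq:main} is a rearrangement of $\delta\le\tm\Delta^+/T$, so we may assume $\delta>0$. We claim that
\[
\E F(x_i(t))\le F(x(0))-\frac{\delta t}{\tm}\qquad\text{for all $i$ and all $0\le t\le T$.}
\]
This holds at $t=0$. Suppose it holds up to epoch $t<T$. Every model $\tilde x_j(s)$ in~\eqref{eq:agg} has $s+\tm\ge t+1$, so~\eqref{eq:gain} gives
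\[
\E F(\tilde x_j(s))\le F(x(0))-\frac{\delta(s+\tm)}{\tm}\le F(x(0))-\frac{\delta(t+1)}{\tm}.
\]
By convexity, their weighted average $x_i(t+1)$ obeys the same bound, and the claim follows. At $t=T$ it reads $\delta T/\tm\le\Delta$, which proves~\eqref{eq:main}. Substituting $\beta\le2\eta\rho KV$ and $2L\le4L\rho$ gives~\eqref{eq:rate}.

\medskip
\noindent{\bf Step 3: The original statement.} If $V=0$, then $F$ is constant and $G=D=0$, so let $V>0$. If~\eqref{eq:R} holds at even one step, its right side is positive, so $\rho>\frac12$. By~\eqref{eq:drift} it also gives $V\le\rho^2\|y_k-x\|^2\le(\eta\rho K)^2V$. Hence $\eta\rho K\ge1$ and $\beta\le2V\le2\eta\rho KV$. This completes Theorem~\ref{thm:main}.

Now assume only $\eta\rho K\ge1$, with any schedule. Definitions~\ref{def:bounded} and~\ref{def:ratio} give
\[
\epsilon C_1G\le V\le\eta\rho KV,
\]
which proves the first inequality in~\eqref{eq:orig}. The second is an equality if $D\ge0$. To treat $D<0$, note that $F$ is $\sqrt V$-Lipschitz, so by~\eqref{eq:drift} a local run raises it by at most $\eta KV$. Aggregation never exceeds the largest cached loss. Thus $F(x_i(T))\le F(x(0))+\eta KVT$ on every sample path, and
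\[
-\frac{\tm D}{\eta KT}\le\tm V\le\tm\,\eta\rho KV .
\]
This is the second inequality in~\eqref{eq:orig}. Finally, the case $D<0$ arises only under our weaker hypothesis, since~\eqref{eq:R} at $k=0$ forces $V=0$. \qed

\begin{remark}
Step 3 shows that when $\eta\rho K\ge1$, the error term is already as large as the trivial bound on $G$. The informative result is Theorem~\ref{thm:main}, which allows small steps. For example, $\beta=0$ and $\eta=K^{-1}\sqrt{\tm/T}$ give
\[
G\le\frac{F(x(0))-F^*+(2L+\rho)V}{\epsilon C_1}\sqrt{\frac{\tm}{T}} .
\]
\end{remark}

\begin{remark}
Steps 1 and 2 use $C_1$ only in the bound $\E\|p\|^2\ge C_1G$. Without Definition~\ref{def:ratio}, they prove~\eqref{eq:main} with $C_1=1$ and with $\min_{j,\,t<T}\E\|\nabla F(x_j(t))\|^2$ in place of $G$.
\end{remark}

\section{Discussions}\label{sec:disc}
This section is not needed for the proof. It explains why the theorems take the form they do.

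\subsection{The Regularization Condition}
Exempting $k=0$ does not rescue~\eqref{eq:R}. Let $V>0$ and $\rho>0$. At every step, Definition~\ref{def:bounded} gives $\rho\|y_k-x\|=\|h_k-\nabla f(y_k;z)\|\le2\sqrt V$. So~\eqref{eq:R} would require $\rho>\frac12$ and $1+2\rho+\epsilon\le4-2/\rho$. This contradicts $2\rho+2/\rho\ge4$.

\subsection{Impact of Data Heterogeneity}
The term $\beta$ cannot be dropped from~\eqref{eq:main}, even on a connected network with fresh models and exact gradients. Let $\phi$ be the Huber loss, equal to $x^2/2$ for $|x|\le1$ and to $|x|-\frac12$ otherwise. Take
\begin{equation}\label{eq:example}
f(x;z)=\phi(x)+zx,\qquad K=1,\qquad x(0)=4,\qquad 0<\eta\le1 .
\end{equation}
Since $K=1$, the regularizer has no effect. Three agents on a path hold the samples $z=4,-8,4$, in that order. Then $F=\phi$, $L=1$ and $V=81$. Each agent averages its own fresh model and those of its neighbors with equal weights.

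The two end agents share a model $u$, and the middle agent has a model $v$. While $u,v\ge1$, an epoch maps them to
\[
u'=\frac{u+v}{2}+\eta,\qquad v'=\frac{2u+v}{3}-\eta .
\]
This map preserves the region $u\ge4$, $v\ge4-2\eta$. So $\nabla F=1$ at every model and at their average, and $G=C_1=1$ for all $T$. But for fixed $\rho$ and $\eta=T^{-1/2}$, the right side of~\eqref{eq:second} tends to zero.

The same run explains the constant $c$ in Theorem~\ref{thm:orig}. Since $4u'+3v'=4u+3v+\eta$, we have $D\le-\eta T/7$. Every $\tm\ge1$ is a valid staleness bound for this run. Taking $\eta=\rho=1$ shows that $c$ must grow linearly with $\tm$ when $D<0$. The proof in~\cite{wang} tacitly uses $D\ge0$, when it replaces the length of its backward sequence by the lower bound $T/\tm$.

\subsection{Impact of Sampling Noise}
For small steps, $\Delta$ cannot be replaced by $D$ in~\eqref{eq:main}, even if $\beta=0$. Use~\eqref{eq:example} with $T=1$ and two agents that do not meet, each drawing $z=\pm2$ with equal probability. Then $F_1=F_2=\phi$, $V=9$ and $G=C_1=1$. The final models are independent, and each is equally likely to be $4+\eta$ or $4-3\eta$. The larger has mean $4$, and $\phi$ is affine on $[1,\infty)$, so $D=0$. With $D$ in place of $\Delta$, inequality~\eqref{eq:main} would read $1\le9(2+\rho)\eta/\epsilon$, which fails for small $\eta$. For the same reason,~\eqref{eq:first} fails if~\eqref{eq:R} is deleted.

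\section{Related Work}
The algorithm and the bounds~\eqref{eq:first}--\eqref{eq:second} are due to Wang et al.~\cite{wang}, as is the idea of using convexity to bound an aggregated model by the worst cached one. We know of no other proof of their theorem. Condition~\eqref{eq:R} comes from the analysis of FedAsync by Xie et al.~\cite{xie}, where it serves to align the local direction with the global gradient. The quantity $\beta$ measures the failure of such alignment directly.

The tools we use are classical. The case $\beta=0$ is the sufficient-descent assumption familiar from Bottou et al.~\cite{bottou}. Step 1 is a multi-step relative of the descent lemma for biased SGD of Ajalloeian and Stich~\cite{ajalloeian}. Their example of a Huber loss with a shifted gradient also underlies~\eqref{eq:example}. Induction over a delay window is standard for asynchronous iterations~\cite{bertsekas}, and Step 2 is an additive analogue of Lemma 3.1 of Feyzmahdavian and Johansson~\cite{feyz}. Zhou and Pu~\cite{zhou} note that maximum-based analyses meet an obstacle with stochastic gradients, because maxima and expectations do not commute. Step 2 avoids it by taking expectations before comparing agents. No result of these papers is used in our proofs.

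\section{Conclusion \& Future Work}
The convergence rate of \DFC{} follows from two facts: every local run gains a common amount $\delta$, and every agent inherits that gain at least once per $\tm$ epochs. The argument assumes nothing about how well models spread, and so it leaves the heterogeneity term $\beta$. Connectivity alone does not remove this term. It would be useful to identify caching and weighting rules that do.

\end{document}
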